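# MINIMUM STATE FOR EXACT POLYNOMIAL OR SMOOTH EXECUTABLE ABSTRACTION IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An executable abstraction adds auxiliary variables to given semantic variables so that the retained state can be updated without the original system. For polynomial systems, a smallest exact abstraction can be computed once a finite feature library and program syntax are declared. We show that this restriction cannot be removed. Our systems have rational polynomial data on a box, with coordinates as semantic variables. With two transitions, a fixed number of semantic variables, and any sufficiently large fixed dimension, no algorithm distinguishes systems that have a polynomial abstraction with three auxiliary variables from systems in which no smooth abstraction saves even one dimension. No computable bound on feature degree suffices either. For polynomial abstractions we locate the boundary exactly: whether $k$ auxiliary variables suffice is decidable for $k\le1$ and complete for the recursively enumerable sets for every $k\ge2$. When the dimension and the number of semantic variables may grow, a single quadratic transition already rules out every computable constant-factor approximation. All lower bounds concern exact identities with continuously differentiable updates.

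## 1 INTRODUCTION

A high-level model of a computation should be able to run by itself. Its semantic variables may not determine their own successors, so further state must be kept, and that state needs update rules too. Anonymous (2027), which we call the source paper, formalizes this task and solves it for polynomial systems within a finite feature library and a finite set of program templates. Its Theorem 5 computes a cheapest program in that syntax, and its Theorem 8 shows that state selection is NP-hard. A rejection leaves open whether a richer syntax would have succeeded. Can an adequate syntax be computed from the system, so that minimality becomes a statement about the system alone?

We show that it cannot, even if the answer may be a very coarse approximation. We keep the commutation identities of the source paper and allow every polynomial, or every smooth function, as a feature. Our positive instances have polynomial programs. In our two gap theorems, the negative instances exclude all smooth features with continuously differentiable updates. These theorems therefore cover every intermediate language, including polynomial arithmetic extended by exponentials, softmax, or smooth neural networks.

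The obstruction is the update obligation on auxiliary variables that the source paper identifies. In our main construction, the response depends on a vector $y\in\mathbb R^3$ only modulo a direction $u$ determined by the semantics. Any representative $y-u\ell$ predicts the response, whatever the scalar function $\ell$. To be updated cheaply, the representative must also cancel a disturbance that a transition adds along $u$. We make the existence of a cancelling $\ell$ depend on the outcome of a counter machine.

Minimization is effective for linear extractors (Ovchinnikov et al., 2021) and for linear register automata over a field (Benalioua et al., 2023). Sontag (1979) develops the algebraic realization theory of polynomial systems. Known undecidability results concern strongest algebraic program invariants (Hrushovski et al., 2023) and power-series or polynomial solutions of linear partial differential equations (Denef & Lipshitz, 1984; Abramov & Petkovšek, 2012). The latter suggested our use of a linear functional equation. Buchacher & Kauers (2024) study the related problem of separating variables in polynomial ideals, with terminating algorithms for principal and zero-dimensional ideals. We know of no earlier undecidability result for the minimum size of an exact polynomial or smooth abstraction. Our proofs use three established devices: generating-function equations for lattice walks (Bousquet-Mélou & Petkovšek, 2000), multisymmetric power sums (Weyl, 1939), and three-generated ideals with complicated relations (Bruns, 1976; McCullough, 2011).

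We prove three results for polynomial systems on boxes with coordinate semantics. **First,** with two transitions and fixed dimension, no algorithm separates three polynomial auxiliary variables from the absence of any smooth reduction. **Second,** for polynomial abstractions, one auxiliary variable is decidable and two are not. **Third,** in unbounded dimension, undecidability and inapproximability hold for one quadratic transition and a constant response.

## 2 THE DISCOVERY PROBLEM WITHOUT A LIBRARY

### 2.1 Polynomial systems and executable formulas

A *system* consists of the box $X=[-1,1]^n$, finitely many polynomial transitions $F_e:X\to X$, a polynomial response $r$, and the projection $s$ onto $m$ specified *semantic* coordinates. All coefficients are rational. The other $n-m$ coordinates are *hidden*. This is the source paper's setting with one computational type.

**Definition 1 (Executable abstraction).** An abstraction of size $k$ consists of features $f=(f_1,\dots,f_k)$, updates $g_e$, and a readout $o$ such that $\alpha=(s,f)$ satisfies
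$$\alpha\circ F_e=g_e\circ\alpha,\qquad r=o\circ\alpha\qquad\text{on }X. \tag{1}$$
It is *polynomial* if $f,g_e,o$ are real polynomial maps. It is *smooth* if $f$ is $C^\infty$ near $X$ and $g_e,o$ are $C^1$ near $\alpha(X)$. The least sizes are $k_{\rm poly}$ and $k_{\rm sm}$.

Keeping every hidden coordinate shows that $k_{\rm sm}\le k_{\rm poly}\le n-m$.

Let $\Psi$ be a list of semantic coordinates, features, or responses, each evaluated after a fixed sequence of transitions. By (1), $\Psi$ is a $C^1$ function of $\alpha$. For any list $v$ of hidden coordinates, the chain rule gives
$$\partial_v\Psi=H\,\partial_vf\qquad\text{on }X, \tag{2}$$
where $H$ is a continuous matrix function, and is polynomial if the abstraction is. In particular, $\partial_v\Psi$ has rank at most $k$.

### 2.2 Counter machines

A two-counter machine has a finite state set $Q$, a start state $q_0$, and halting states *accept* and *reject*. Every other state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. On input $\nu\in\mathbb N$, the counters start at $(\nu,0)$. Write $T\in\mathbb N\cup\{\infty\}$ for the running time.

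These machines can simulate any Turing machine on suitably encoded inputs (Minsky, 1967). We may therefore fix a machine $M_0$ with two standard properties. Its accepted inputs form a many-one complete recursively enumerable set. No decidable set contains all its accepted inputs and none of its rejected inputs.

For a given machine and input, define a function class $\mathcal F$. If the machine rejects, $\mathcal F$ consists of all $C^\infty$ functions. Otherwise it consists of the polynomials of degree at most $T/9$, which means all polynomials when $T=\infty$. The class is closed under affine substitutions.

## 3 AN UNDECIDABLE UPDATE OBLIGATION

Suppose that a transition reads retained variables $x$ and a discarded scalar $h$, and writes $z=\Phi(x,h)$ and $\eta=b(x,h)$. We ask whether some feature that is sensitive to $\eta$ has a successor independent of $h$.

**Theorem 2 (Cancellation of a hidden input).** *From a machine and an input $\nu$, one can compute rational polynomial maps $\Phi:\mathbb R^N\times\mathbb R\to\mathbb R^Z$ and $b:\mathbb R^N\times\mathbb R\to\mathbb R$ with the following properties.*

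1. *If the machine accepts, there are polynomials $\ell,\lambda$ with $b(x,h)-\ell(\Phi(x,h))=\lambda(x)$.*
2. *If $\varphi(z,\eta)\in\mathcal F$ is defined near the origin and $\partial_\eta\varphi(0,0)\ne0$, then $\partial_h[\varphi(\Phi,b)]$ is nonzero at points arbitrarily close to the origin.*

*The dimensions $N,Z$ depend only on the machine. Each coordinate of $(\Phi,b)$ vanishes at the origin, has degree at most $18\nu+90$, and has coefficients whose absolute values sum to at most one.*

The map $\Phi$ records nine weighted points while forgetting their order. If a successor is independent of $h$, exchanging points forces a linear functional equation. Solutions of that equation list the configurations of the machine. Appendix A gives the proof.

**Corollary 3 (Sum of two subalgebras).** *The membership $b\in\mathbb R[x]+\mathbb R[\Phi]$ holds exactly when the machine accepts. It is therefore undecidable.*

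Indeed, if $b=\lambda+\ell\circ\Phi$ and the machine does not accept, then $\varphi=\eta-\ell(z)$ contradicts part 2.

## 4 THREE AUXILIARY VARIABLES OR NO REDUCTION

**Theorem 4 (An undecidable gap).** *There are constants $m$ and $n_0>m+3$ with the following property. Given $n\ge n_0$ and an input of $M_0$, one can compute a system on $[-1,1]^n$, with two transitions and $m$ semantic coordinates, such that:*

1. *If $M_0$ accepts, then $k_{\rm poly}\le3$.*
2. *If $M_0$ rejects, then $k_{\rm sm}=n-m$.*
3. *Every smooth abstraction of size below $n-m$ whose features are polynomials has a feature of degree greater than $T/9$. In particular, $k_{\rm poly}=n-m$ if $M_0$ does not halt.*

The proof considers two cases. Features that are insensitive to the direction $u$ cannot express the response unless there are $n-m$ of them. A feature in $\mathcal F$ that is sensitive to $u$ acquires a dependence on $h$, by Theorem 2. The transitions let $h$ range over a basis of linear forms in the hidden state, which again forces $n-m$ features. Appendix B gives the construction.

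**Corollary 5 (No computable library suffices).** *Fix $n\ge n_0$ and consider systems on $[-1,1]^n$ with two transitions and $m$ semantic coordinates. No always-terminating algorithm distinguishes $k_{\rm poly}\le3$ from $k_{\rm sm}=n-m$. Moreover, for every computable integer function $\beta$ of the system, some system with $k_{\rm poly}\le3$ has no smooth abstraction of size below $n-m$ whose features are polynomials of degree at most $\beta$.*

A distinguishing algorithm would separate the accepted inputs of $M_0$ from the rejected ones. If the second claim failed, part 3 would give $T<9\beta$ on every accepted input, and acceptance would be decidable.

## 5 A DECIDABILITY BOUNDARY FOR POLYNOMIAL STATE

### 5.1 A degree bound for one variable

**Proposition 6 (One auxiliary variable).** *Let the transitions and response have degree at most $\Delta\ge1$. If $k_{\rm poly}\le1$, a smallest polynomial abstraction can be chosen with feature degree at most $\Delta$ and with updates and readout of degree at most $\Delta^2$.*

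After normalization, a single feature divides the part of each required target that involves hidden coordinates. No computable degree bound exists for two features, as the next theorem implies.

### 5.2 Two variables

**Theorem 7 (Decidability boundary).** *For fixed $k$, the problem of deciding whether a system has $k_{\rm poly}\le k$ is decidable if $k\le1$. It is many-one complete for the recursively enumerable sets if $k\ge2$. For $k=2$, hardness holds in fixed dimension with two transitions, zero response, and only three hidden coordinates.*

The construction for $k=2$ makes any valid pair of features determine a polynomial function of the semantic state. Closure imposes two identities on that polynomial, and they are compatible exactly when the membership in Corollary 3 holds. Appendix C proves both results of this section.

## 6 A SINGLE QUADRATIC TRANSITION

The preceding constructions fix the dimension and let the degree grow. One can instead fix the degree at two, the degree of the trained networks in the source paper.

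**Theorem 8 (Quadratic systems).** *Fix $d\ge6$. Consider systems with one transition of degree two and zero response, with no bound on the dimension or the number of semantic coordinates. No always-terminating algorithm distinguishes*
$$k_{\rm poly}\le d+7\qquad\text{from}\qquad k_{\rm sm}\ge\binom d2 .$$

Taking $d=6$ shows that it is undecidable whether thirteen auxiliary variables suffice for such a system. Letting $d$ grow excludes every computable constant-factor approximation of either minimum. Appendix D gives the proof.

## 7 SCOPE AND CONCLUSION

The lower bounds require exact identities and $C^1$ updates. They do not address positive error tolerances, nondifferentiable primitives such as cube roots, or admissibility with arbitrary update maps. They also require correct updates of the auxiliary variables, as in (1). They therefore do not settle minimization among all realizations with the same outputs. The boundary at two variables is proved only for polynomial abstractions. The constants in Theorem 4 are large, and we make no claim about typical trained networks.

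In this setting, a declared syntax is necessary for terminating optimal discovery. Enumerating degrees will find a small polynomial abstraction whenever one exists, but no computable stopping rule makes that search complete.

## A CANCELLATION OF A HIDDEN INPUT

### A.1 A linear equation for a computation

Let $\xi=(\xi_0,\xi_1,\xi_2)$. Let $\pi_0$ be the identity, let $\pi_i$ set $\xi_i$ to zero for $i=1,2$, and let $\pi_3=0$. Put $p=|Q|+1$. The unknown below is a column $\mu=(\mu_*,\mu_Q)$ of $p$ formal power series in $\xi$, with $\mu_Q$ indexed by the states.

**Lemma 9.** *One can compute $p\times p$ integer polynomial matrices $L_0,\dots,L_3$ of degree at most $\nu+4$ such that the equation*
$$\sum_{j=0}^3L_j(\xi)\,\mu(\pi_j\xi)=0 \tag{3}$$
*has the following properties. If the machine accepts, there is a polynomial solution with $\mu_*\equiv1$. If a formal solution has $\mu_*(0)\neq0$, then the machine does not reject and $\deg\mu\ge T$, where a nonpolynomial series has infinite degree.*

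*Proof.* Represent state $q$ with counters $(i,j)$ by $\xi_1^i\xi_2^je_q$, where $e_q$ is a standard basis vector. Define a linear operator $S$ on $\mathbb R[[\xi]]^Q$ by summing the following contributions.

- A state $q$ that increments counter $i$ contributes $\xi_i\mu_q$ to its successor.
- A state $q$ that tests counter $i$ contributes $\mu_q\circ\pi_i$ to its zero branch and $(\mu_q-\mu_q\circ\pi_i)/\xi_i$ to its other branch.

Then $S$ maps each nonhalting configuration to its successor and each halting configuration to zero. It acts separately on the coefficient of each power of $\xi_0$. Impose
$$\mu_Q=\mu_*(0)\,\xi_1^\nu e_{q_0}+\xi_0S\mu_Q,\qquad \mu_{\rm reject}=0.$$
Multiplying the first equation by $\xi_1\xi_2$ gives an equivalent system of the form (3), with the stated degree.

By induction on $t$, the first equation says that the coefficient of $\xi_0^t$ in $\mu_Q$ is $\mu_*(0)$ times the configuration at time $t$ for $t\le T$, and zero for $t>T$. Both claims follow. □

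### A.2 Proof of Theorem 2

*Construction.* An *atom* is a pair $(w,\xi)$ consisting of a row vector $w\in\mathbb R^p$, its weight, and a position $\xi\in\mathbb R^3$. For a row $\omega\in\mathbb R^p$ and $\zeta\in\mathbb R^3$, define four atoms
$$\mathcal C(\omega,\zeta)=\big((\omega L_j(\zeta),\pi_j\zeta)\big)_{j=0}^3 .$$
Note that $\mathcal C(0,0)=0$. For nine atoms $A_1,\dots,A_9$, let $\Pi$ list the power sums $\sum_iA_i^\gamma$ over multi-indices with $1\le|\gamma|\le9$, multiplied by a common positive rational constant. The map $\Pi$ is invariant under permutations of the atoms.

Let $x=(\mathbf A,\omega,\zeta,\eta,\xi)$, where $\mathbf A$ is a list of four atoms and $\eta$ is a scalar. Let $e_*$ be the row that selects $\mu_*$. Set
$$\Phi(x,h)=\Pi\big(\mathbf A,\ \mathcal C(h\omega,h\zeta),\ (h\eta e_*,h\xi)\big),\qquad b(x,h)=h\eta .$$
Every atom coordinate has degree at most $2\nu+10$ and vanishes at the origin. A small enough constant in $\Pi$ gives the coefficient bound. The dimensions depend only on $p$.

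*Part 1.* By Newton's identities, for a vector $c$ of indeterminates, each sum $\sum_i(c\cdot A_i)^j$ is a polynomial in the corresponding sums with exponents $1,\dots,9$. Comparing coefficients of $c^\gamma$ shows that every $\sum_iA_i^\gamma$ is a polynomial in $\Pi$.

Take the polynomial solution $\mu$ from Lemma 9. There is thus a polynomial $\ell$ such that $\ell\circ\Pi$ is the sum of $w\mu(\xi)$ over the nine atoms $(w,\xi)$. In $\ell\circ\Phi$, the atoms of $\mathcal C$ contribute zero by (3). The last atom contributes $h\eta=b$. The contribution of $\mathbf A$ depends only on $x$. This proves part 1.

*Part 2.* Suppose instead that $\partial_h[\varphi(\Phi,b)]$ vanishes near the origin. Compare a small fixed $h\neq0$ with $h=0$ and rescale the parameters. For all sufficiently small arguments, this gives
$$\varphi\big(\Pi(\mathbf A,\mathcal C(\omega,\zeta),(\eta e_*,\xi)),\ \eta\big)=\Lambda(\mathbf A),\qquad \Lambda(\mathbf A):=\varphi(\Pi(\mathbf A,0,0),0). \tag{4}$$
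The function $\Lambda$ is symmetric in its four atoms. We make three exchanges in (4).

First, take $\eta=0$ and exchange a weightless atom of $\mathbf A$ with the ninth atom. This shows that $\Lambda$ does not depend on the position of a weightless atom. Define the column vector
$$\mu(\xi)=\nabla_w\Lambda((w,\xi),0,0,0)\big|_{w=0}.$$
At any small list of four weightless atoms, the gradient of $\Lambda$ in one weight is then $\mu$ evaluated at that atom's position.

Second, exchange the two lists of four atoms. By (4),
$$\Lambda(\mathcal C(\omega,\zeta))=\varphi(\Pi(0,\mathcal C(\omega,\zeta),0),0)=\Lambda(0).$$
Differentiating in $\omega$ at zero shows that $\mu$ satisfies (3) near the origin. Its Taylor series is therefore a formal solution.

Third, put $z_\eta=\Pi(0,0,(\eta e_*,0))$ and exchange the first and ninth atoms. We obtain
$$\varphi(z_\eta,\eta)-\varphi(z_\eta,0)=\Lambda(0)-\Lambda((\eta e_*,0),0,0,0).$$
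Dividing by $\eta$ and letting $\eta\to0$ gives $\mu_*(0)=-\partial_\eta\varphi(0,0)\ne0$.

By Lemma 9, the machine does not reject and $\deg\mu\ge T$. By the definition of $\mathcal F$, the function $\varphi$ is then a polynomial of degree at most $T/9$. Hence $\mu$ is a polynomial of degree at most $9\deg\varphi-1<T$, a contradiction. □

## B THE GAP CONSTRUCTION

### B.1 Three polynomials with many relations

Let $K\ge3$ and $D=K-1$. For $\sigma\in[-1,1]^4$, put
$$u(\sigma)=2^{-D}\big(\sigma_1^D,\ \sigma_2^D,\ (\sigma_1\sigma_3+\sigma_2\sigma_4)^{D-1}\big)^{\mathsf T}.$$
This is a variant of the ideals of McCullough (2011). For $0\le j\le D$, every monomial of $\sigma_1^j\sigma_2^{D-j}u_3$ has degree $2D-1$ in $(\sigma_1,\sigma_2)$, and so is divisible by $\sigma_1^D$ or $\sigma_2^D$. We can therefore compute a polynomial row $C_j$ with third entry $\sigma_1^j\sigma_2^{D-j}$ and $C_ju=0$. Let $C$ be the $K\times3$ matrix of these rows.

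**Lemma 10.** *Suppose that $C=HP$ and $Pu=0$ near the origin, where $H$ is continuous and $P$ is a smooth $k\times3$ matrix. Then $k\ge K$.*

*Proof.* Let $q$ be the Taylor series of an entry in the third column of $P$, and put $\bar q=q(\sigma_1,\sigma_2,0,0)$. Then $qu_3$ lies in the ideal $I=(\sigma_1^D,\sigma_2^D)$. Taking its coefficient of $\sigma_3^i\sigma_4^{D-1-i}$ gives
$$\bar q\,\sigma_1^i\sigma_2^{D-1-i}\in I\qquad(0\le i<D).$$
If $\bar q$ contained $\sigma_1^a\sigma_2^{a'}$ with $a+a'<D$, the choice $i=D-1-a$ would produce the monomial $\sigma_1^{D-1}\sigma_2^{a+a'}\notin I$. Thus $\bar q$ has no terms of degree below $D$.

Evaluate the third column of $C=HP$ at $(\epsilon\sigma_1,\epsilon\sigma_2,0,0)$, divide by $\epsilon^D$, and let $\epsilon\to0$. The constant matrix $H(0)$ then expresses the $K$ independent monomials $\sigma_1^j\sigma_2^{D-j}$ as linear combinations of $k$ forms. □

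### B.2 Proof of Theorem 4

*Construction.* Apply Theorem 2 to $M_0$ and the given input. Set $m=N+5$, $n_0=m+Z+3$, and $K=n-m$. The semantic coordinates are $(\sigma,\theta,x)\in\mathbb R^4\times\mathbb R\times\mathbb R^N$. The hidden vector $v=(v_0,\dots,v_D)$ consists of $y\in\mathbb R^3$, $z\in\mathbb R^Z$, and $K-Z-3$ further coordinates. With $h=K^{-1}\sum_{j=0}^D\theta^jv_j$, define
$$\begin{aligned}
F_1(\sigma,\theta,x,v)&=(\sigma,\theta/2,x,v),\\
F_2(\sigma,\theta,x,v)&=\big(\sigma,1,0,\ (u(\sigma)b(x,h),\ \Phi(x,h),\ 0)\big),\\
r(\sigma,\theta,x,v)&=\textstyle\sum_{j=0}^D\theta^jC_j(\sigma)y .
\end{aligned}$$
Both transitions preserve the box.

*Upper bound.* If $M_0$ accepts, take the three features $f=y-u(\sigma)\ell(z)$. The semantic successors depend only on the semantics, and
$$f\circ F_1=f,\qquad f\circ F_2=u(\sigma)\lambda(x),\qquad r=\textstyle\sum_j\theta^jC_j(\sigma)f .$$
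This proves part 1.

*Lower bound.* For parts 2 and 3, it suffices to exclude a smooth abstraction with $k<K$ features in $\mathcal F$. Suppose that one exists.

Let $V=(2^{-tj})_{t,j=0}^D$, an invertible Vandermonde matrix. At $\theta=1$, the responses $r\circ F_1^t$ for $0\le t\le D$ form the vector $VC(\sigma)y$. Put $P(\sigma)=\partial_yf(\sigma,1,0,0)$. By (2), $C=HP$ for a continuous $H$. Lemma 10 therefore gives a point $\sigma$ and a row $P_i$ with $P_i(\sigma)u(\sigma)\ne0$.

Fix these choices and set
$$\varphi(z,\eta)=f_i\big(\sigma,1,0,(\eta u(\sigma),z,0)\big),\qquad \psi=\varphi(\Phi,b).$$
Then $\varphi\in\mathcal F$ and $\partial_\eta\varphi(0,0)\neq0$. Theorem 2 gives a point $(x^*,h^*)$, with all coordinates smaller than $1/K$ in absolute value, at which $\partial_h\psi\ne0$. For $0\le t\le D$,
$$(f_i\circ F_2\circ F_1^t)(\sigma,1,x^*,v)=\psi\big(x^*,(Vv)_t/K\big).$$
At $v=(Kh^*,0,\dots,0)$, every $(Vv)_t/K$ equals $h^*$. The Jacobian of these $K$ functions in $v$ is then $\partial_h\psi(x^*,h^*)V/K$. It has rank $K>k$, contradicting (2). □

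## C ONE AND TWO AUXILIARY VARIABLES

### C.1 Proof of Proposition 6

Write the state as $(s,v)$. If neither the response nor any semantic successor involves $v$, the empty abstraction has the required degrees. Otherwise let $f$ be the single feature. Subtracting $f(s,0)$ preserves the algebra $\mathbb R[s,f]$, so we may assume $f(s,0)=0$. The feature is nonconstant.

Suppose that $q=\sum_ic_i(s)f^i$. Then $c_0=q(s,0)$, and $f$ divides $q-c_0$. If $q$ involves $v$, it follows that $\deg f\le\deg q$. Applying this to a response or semantic successor that involves $v$ gives $\deg f\le\Delta$.

The quotient $(q-c_0)/f=\sum_{i\ge1}c_if^{i-1}$ is zero or has smaller degree than $q$. By induction, $q$ has a formula in $(s,f)$ of total degree at most $\deg q$. Every required target, including $f\circ F_e$, has degree at most $\Delta^2$. □

### C.2 Proof of Theorem 7

For fixed size and degree bounds, (1) is a finite system of polynomial equations in the unknown real coefficients. Its solvability is decidable (Tarski, 1951). Proposition 6 therefore settles $k\le1$, and enumerating degrees gives recursive enumerability for every $k$. Theorem 4 with $n-m>k$ gives hardness for $k\ge3$. It remains to treat $k=2$.

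*Two identities.* Take $\Phi,b$ for $M_0$ and a given input. For $\tau=(a_1,a_2,x,h,z)$, define
$$\begin{aligned}
\rho_1(\tau)&=\big(0,1,0,0,\ a_2^2z+(1-a_2^2)\Phi(x,h)\big),& b_1&=(1-a_2^2)b(x,h),\\
\rho_2(\tau)&=(0,0,x,0,0),& b_2&=0 .
\end{aligned}$$
We claim that $M_0$ accepts exactly when some polynomial $\chi(\tau)$ satisfies
$$\chi=\chi\circ\rho_i+b_i\quad\text{on }\{a_i=0\},\qquad i=1,2. \tag{5}$$
If it accepts, take $\chi=b_1-\ell(a_2^2z+(1-a_2^2)\Phi)$. The first identity holds everywhere, and both sides of the second equal $\lambda(x)$. Conversely, (5) at $a_1=a_2=0$ gives
$$\chi(0,1,0,0,\Phi)+b=\chi(0,0,x,0,0),$$
so $M_0$ accepts by Corollary 3.

*Construction.* The semantic coordinates are $u\in\mathbb R^2$, $\tau$, and $c\in\mathbb R^3$. The hidden vector is $y\in\mathbb R^3$. Put $a=a_1a_2$, and define a $3\times3$ matrix $E$ by
$$Ey=(E_1,E_2,E_3)^{\mathsf T}=(u_1y_3-ay_1,\ u_2y_3-ay_2,\ u_1y_2-u_2y_1)^{\mathsf T}.$$
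It has rank two over $\mathbb R(u,\tau)$. It satisfies $EU=0$ and $WE=0$ for $U=(u_1,u_2,a)^{\mathsf T}$ and $W=(u_2,-u_1,-a)$. For $i=1,2$, the transition $F_i$ is
$$u'=u,\quad \tau'=\rho_i(\tau),\quad c'=\tfrac12aEy,\quad y'=\tfrac14a_{3-i}\,(u_1y_1,\ u_1y_2,\ E_1-b_iu_1E_3).$$
Both transitions preserve the box, and $a=0$ after either one. We show that $k_{\rm poly}\le2$ exactly when (5) has a polynomial solution.

*From a solution to an abstraction.* Put $f_j=E_j-\chi u_jE_3$ for $j=1,2$. Then
$$aE_3=u_2f_1-u_1f_2,\qquad aE_j=af_j+\chi u_j\,aE_3,$$
so $c'$ is a polynomial in the retained state. Substitution gives
$$f_j\circ F_i=\tfrac14a_{3-i}u_j\big(f_1+(\chi-\chi\circ\rho_i-b_i)u_1E_3\big).$$
By (5), $a_i$ divides $\chi-\chi\circ\rho_i-b_i$. The second term is thus a multiple of $aE_3$ by a polynomial in the semantics. All updates are polynomial in the retained state.

*From an abstraction to a solution.* Let $f$ be a polynomial abstraction of size two, padded with zero features if necessary. Let $P=\partial_yf$ at $c=y=0$, a $2\times3$ matrix over $\mathbb R[u,\tau]$. Applying (2) to $c'$ gives $aE=HP$ for a polynomial $3\times2$ matrix $H$. Both factors have rank two over the fraction field, so $PU=0$ and $WH=0$.

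The sequence $u_1,u_2,a$ is regular. Every relation $p_1u_1+p_2u_2+p_3a=0$ is therefore a polynomial combination of the three trivial relations, which are the rows of $E$ (exactness of the Koszul complex; Eisenbud, 1995, Chapter 17). Hence $P=RE$ for a polynomial $2\times3$ matrix $R$, and all entries of $H$ lie in the ideal $(u_1,u_2,a)$.

Now $(aI_3-HR)E=0$. The entries of $W$ are coprime, so $aI_3=HR+\kappa W$ for a polynomial column $\kappa$. This says that the square matrices $(H\ \ \kappa)$ and $\binom RW$ have product $aI_3$. Their product in the other order is also $aI_3$, which gives
$$RH=aI_2,\qquad R\kappa=0,\qquad u_2\kappa_1-u_1\kappa_2=a(1+\kappa_3). \tag{6}$$
Set $u=0$ and regard (6) as identities in $\tau$. The matrix $H$ is then divisible by $a$. Cancelling $a$ shows that, at $u=0$ and every $\tau$, the matrix $R$ has rank two and $\kappa_3=-1$.

Fix $\tau$ with $a=0$. By the last identity in (6), $\kappa_1$ vanishes when $u_1=0$, and $\kappa_2$ vanishes when $u_2=0$. At $u=(\epsilon,0)$ with small $\epsilon\neq0$, the kernel of $R$ is spanned by $(\kappa_1,0,\kappa_3)$, while $Ey=\epsilon(y_3,0,y_2)$. Thus
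$$\ker P=\{y:y_3=\beta(\tau,\epsilon)y_2\},\qquad \beta=\kappa_1/\kappa_3=\epsilon\chi(\tau)+O(\epsilon^2),$$
where $\chi=-\partial_{u_1}\kappa_1|_{u=0}$ is a polynomial.

Take $\tau$ in the box with $a_i=0\ne a_{3-i}$, and keep $u=(\epsilon,0)$. Then $F_i$ gives $c'=0$, and $y'$ is a fixed nonzero multiple of $(y_1,y_2,y_3-\epsilon b_iy_2)$. By (2) applied to $f\circ F_i$, this linear map sends the kernel of $P$ at $\tau$ into its kernel at $\rho_i(\tau)$. Therefore
$$\beta(\tau,\epsilon)-\epsilon b_i(\tau)=\beta(\rho_i(\tau),\epsilon).$$
Divide by $\epsilon$ and let $\epsilon\to0$. This proves (5) on a nonempty open subset of the hyperplane $a_i=0$, and hence on the whole hyperplane. □

## D PROOF OF THEOREM 8

*Construction.* Given an input $\nu$ of $M_0$, prefix $\nu$ increments to $M_0$ and apply Theorem 2 to the new machine with input zero. Then $(\Phi,b)$ has degree at most $90<2^7$.

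For $0\le j\le7$, let $\mathsf m_j(x,h)$ list the monomials of degree between $1$ and $2^j$. We have $\mathsf m_j=V_j\circ\mathsf m_{j-1}$, where each coordinate of $V_j$ is an input coordinate or a product of two. Also $\Phi=R\mathsf m_7$ and $b=B\mathsf m_7$ for matrices $R,B$ with absolute row sums at most one.

Put $K=\binom d2$. The semantic coordinates are $\sigma\in\mathbb R^d$, $c\in\mathbb R^K$, and $x_1,\dots,x_K\in\mathbb R^N$. The hidden coordinates are scalars $h_1,\dots,h_K$, registers $v_1,\dots,v_7$ with the lengths of $\mathsf m_1,\dots,\mathsf m_7$, and vectors $z\in\mathbb R^Z$, $y\in\mathbb R^d$. Write $\sigma\wedge y=(\sigma_iy_j-\sigma_jy_i)_{i<j}$. With the conventions $v_0=(x_1,h_1)$ and $(x_{K+1},h_{K+1})=0$, the transition is
$$\begin{gathered}
\sigma'=\sigma,\qquad c'=\tfrac12\,\sigma\wedge y,\qquad (x_t',h_t')=(x_{t+1},h_{t+1}),\\
v_j'=V_j(v_{j-1}),\qquad z'=Rv_7,\qquad y'=(Bv_7)\sigma .
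\end{gathered}$$
It is quadratic and preserves the box.

*Acceptance.* Define polynomials $e_7(v_7)=Bv_7-\ell(Rv_7)$ and $e_{j-1}=e_j\circ V_j$. Then $e_0(v_0)=\lambda(x_1)$. Retain $f=y-\ell(z)\sigma$ and the seven scalars $e_j(v_j)$, $1\le j\le7$. The updates
$$c'=\tfrac12\,\sigma\wedge f,\qquad f'=e_7\sigma,\qquad e_j'=e_{j-1}$$
show that $k_{\rm poly}\le d+7$.

*Rejection.* Suppose that a smooth abstraction has features $f_1,\dots,f_k$ with $k<K$. Let $P(\sigma)=\partial_yf$ at the state whose coordinates other than $\sigma$ vanish. By (2), $\sigma\wedge y=H(\sigma)P(\sigma)y$ with $H$ continuous.

If $P(\sigma)\sigma$ vanished identically, then $P(0)=0$. Replacing $\sigma$ by $\epsilon\sigma$, dividing by $\epsilon$, and taking the limit would put the $K$ independent bilinear forms of $\sigma\wedge y$ in the span of $k$ forms. We may therefore fix $\sigma$ and $i$ with $P_i(\sigma)\sigma\ne0$.

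Let $\omega$ denote the joint contents of all $x_t$, $h_t$, and $v_j$. Let $\varphi_\omega(z,\eta)$ be the value of $f_i$ with these contents, $c=0$, and $y=\eta\sigma$. By continuity, $\partial_\eta\varphi_\omega(0,0)\neq0$ for all sufficiently small $\omega$.

Start from a state with $c,v_1,\dots,v_7,z,y$ equal to zero. Throughout the run, $y$ is a multiple of $\sigma$, so $c$ stays zero. For $1\le t\le K$, the value of $f_i$ after $t+7$ steps is
$$\psi_t=\varphi_{\omega_t}\big(\Phi(x_t,h_t),b(x_t,h_t)\big).$$
Here $\omega_t$ is a polynomial function of the initial pairs $(x_j,h_j)$ with $j>t$, and it vanishes when they do. Restrict all pairs to a ball so small that $\partial_\eta\varphi_{\omega_t}(0,0)\neq0$ for every $t$.

Using Theorem 2, choose $(x_K,h_K),\dots,(x_1,h_1)$ in that order within the ball so that $\partial\psi_t/\partial h_t\ne0$. The Jacobian of $(\psi_1,\dots,\psi_K)$ in $(h_1,\dots,h_K)$ is then triangular and nonsingular. This contradicts (2), so $k_{\rm sm}\ge K$.

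Since $d+7<K$ for $d\ge6$, a distinguishing algorithm would separate the accepted and rejected inputs of $M_0$. □
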